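# SHORT PROOFS OF DUALITY IN MULTIPLE OBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The weak and strong duality theorems of Weir and Mond are proved from first principles, for their most general dual and under their generalised convexity and constraint qualification hypotheses. Their three converse duality theorems are obtained from one elementary perturbation, without Fritz John conditions, provided that the weights are all positive or the Hessian is negative definite. Convex examples show that all three can fail in the remaining case.

## 1. INTRODUCTION

We study the problem

(PE) minimise $f(x)$ subject to $g(x)\leqq 0,\ h(x)=0$,

in which $f:\mathbb R^n\to\mathbb R^k$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^\ell$ are differentiable. Weir and Mond [8] carried the scalar duals of Wolfe [9] and of Mond and Weir [7] over to weak minima of (PE). Their main result is weak and strong duality for a general dual containing both [8, Theorems 3.6 and 3.7], and it is accompanied by converse and strict converse theorems. They prove special cases, one convexity hypothesis at a time, and state the general forms without proof.

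Section 3 proves that main result in full, and the multiplier rule it needs is proved in Section 2. The ideas in this part are classical. In particular, the comparison of signs is that of [7, 8]. The saving is that one comparison replaces the twelve case arguments of [8, Section 3] and covers the general dual too.

The change of method comes in converse duality, the hardest part of the theory. The usual proof, due to Craven and Mond [1] and followed in [8], applies the Fritz John theorem with nonlinear equality constraints to the dual and then eliminates the resulting multipliers, of which [8] has five groups. We instead increase the multiplier of a violated primal constraint and exhibit a better dual point. This takes only linear algebra and minimisation over a ball, and it treats all the duals together. Following a stationary point as the multipliers vary is an old idea in scalar duality; see Huard [3] and Fujiwara, Han and Mangasarian [2]. What is added here is to share the gain equally among all the objectives and inequality constraints of the dual.

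The converse theorems [8, Theorems 4.1–4.3] cannot be proved exactly as printed, because they are false. We prove them when the weights are all positive, which the proof in [8] tacitly assumes, and also when the Hessian is negative definite. Counterexamples are given in the remaining case.

## 2. PRELIMINARIES

For vectors, $\leqq$ and $<$ are understood componentwise. Put $e=(1,\ldots,1)\in\mathbb R^k$ and $\Lambda=\{\lambda\in\mathbb R^k:\lambda\geqq0,\ \lambda^te=1\}$. A feasible point $x_0$ is a *weak minimum* of (PE) if no feasible $x$ has $f(x)<f(x_0)$. Weak maxima are defined symmetrically.

Generalised convexity of a differentiable function $\varphi$ at $u$ is used only through these standard implications [5]:

$$
\begin{array}{lrcl}
\text{quasiconvex:}&\varphi(x)\leqq\varphi(u)&\Rightarrow&(x-u)^t\nabla\varphi(u)\leqq0,\\
\text{pseudoconvex:}&\varphi(x)<\varphi(u)&\Rightarrow&(x-u)^t\nabla\varphi(u)<0,\\
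\text{strictly pseudoconvex:}&x\ne u,\ \varphi(x)\leqq\varphi(u)&\Rightarrow&(x-u)^t\nabla\varphi(u)<0.
\end{array}
$$

A vector function has one of these properties when each component has it.

At a feasible point $x_0$, let $K$ be the convex cone generated by the vectors $\pm\nabla h_j(x_0)$ and by those $\nabla g_i(x_0)$ with $g_i(x_0)=0$. Being finitely generated, $K$ is closed. The *Kuhn-Tucker constraint qualification* requires that every $d$ with $d^tq\leqq0$ for all $q\in K$ be, up to a positive factor, the initial velocity of a feasible arc starting at $x_0$.

Two standard facts are needed, and we prove both. The first is the multiplier rule, which goes back to Kuhn and Tucker [4].

**LEMMA 2.1.** *If the Kuhn-Tucker constraint qualification holds at a weak minimum $x_0$ of (PE), then there are $\lambda\in\Lambda$, $y\geqq0$ and $z$ such that*

$$\nabla(\lambda^tf+y^tg+z^th)(x_0)=0,\qquad y_ig_i(x_0)=0\quad(i=1,\ldots,m).$$

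PROOF: The assertion is that the closed convex set $C=\operatorname{conv}\{\nabla f_1(x_0),\ldots,\nabla f_k(x_0)\}+K$ contains $0$. Let $p$ be its point of least norm, so that $p^tq\geqq|p|^2$ for all $q\in C$. Then $p^t\nabla f_i(x_0)\geqq|p|^2$ for each $i$, and $p^tq\geqq0$ for $q\in K$ because $p+K\subseteq C$. Hence a feasible arc leaves $x_0$ in the direction $-p$. If $p\neq0$, every $f_i$ has negative initial derivative along this arc, contrary to weak minimality. ∎

In the second, minimisation over a ball replaces the implicit function theorem, a device familiar from McShane [6].

**LEMMA 2.2.** *Let $\Phi,\psi,\chi:\mathbb R^n\to\mathbb R$ be twice differentiable. Suppose that $\nabla\Phi(x_0)=0$, that $H=\nabla^2\Phi(x_0)$ is positive or negative definite, and that $Hd+\nabla\psi(x_0)=0$. Then, for small $s>0$, the function $\Phi+s\psi+s^2\chi$ has a stationary point $u_s=x_0+sd+o(s)$.*

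PROOF: After changing the signs of all three functions if necessary, $x_0$ is the unique minimiser of $\Phi$ on a small closed ball centred at $x_0$. Let $u_s$ minimise $\Phi+s\psi+s^2\chi$ on this ball. Uniform convergence to $\Phi$ gives $u_s\to x_0$, so $u_s$ is interior, and hence stationary, for small $s$. Expanding the gradient,

$$0=H(u_s-x_0-sd)+o(|u_s-x_0|+s).$$

As $H$ is invertible, this gives first $u_s-x_0=O(s)$ and then $u_s-x_0-sd=o(s)$. ∎

## 3. DUALITY

Partition the indices of $g$ into sets $I_0,\ldots,I_\nu$ and those of $h$ into sets $J_0,\ldots,J_\nu$, some of which may be empty. Call $(I_\alpha,J_\alpha)$ *block* $\alpha$. Wholly empty blocks with $\alpha\geqq1$ play no part and are discarded. Given multipliers $(y,z,\lambda)$, put

$$G_\alpha=\sum_{i\in I_\alpha}y_ig_i+\sum_{j\in J_\alpha}z_jh_j,\qquad F=f+G_0e.$$

For $\lambda\in\Lambda$, the Lagrangian is

$$\Phi=\lambda^tf+y^tg+z^th=\lambda^tF+G_1+\cdots+G_\nu .$$

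The general dual of [8], in the variables $(u,y,z,\lambda)$, is

(DE) maximise $F(u)$

$$\text{subject to }\ \nabla\Phi(u)=0,\qquad G_\alpha(u)\geqq0\ \ (\alpha=1,\ldots,\nu),\qquad y\geqq0,\qquad\lambda\in\Lambda .$$

When there are no equality constraints, $\nu=0$ gives the Wolfe dual (D), while $\nu=1$, $I_0=\emptyset$ gives the Mond-Weir dual (D1).

**THEOREM 3.1.** (Weak Duality) *Let $x$ be feasible for (PE) and $(u,y,z,\lambda)$ feasible for (DE). Assume that, at $u$, either*

(a) *$F$ or $\lambda^tF$ is pseudoconvex, and $G_1,\ldots,G_\nu$ are quasiconvex; or*

(b) *$F$ or $\lambda^tF$ is quasiconvex, $\nu\geqq1$, and $G_1,\ldots,G_\nu$ are strictly pseudoconvex.*

*Then $f(x)\not<F(u)$.*

PROOF: Feasibility of the two points gives

$$F(x)\leqq f(x),\qquad G_\alpha(x)\leqq0\leqq G_\alpha(u)\quad(\alpha=1,\ldots,\nu),\tag{1}$$

$$(x-u)^t\nabla\lambda^tF(u)+\sum_{\alpha=1}^{\nu}(x-u)^t\nabla G_\alpha(u)=0.\tag{2}$$

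If $f(x)<F(u)$, then $F(x)<F(u)$, whence $x\ne u$ and $\lambda^tF(x)<\lambda^tF(u)$. Under either hypothesis, every term of (2) is then nonpositive. Under (a) the first term is negative, and under (b) the last is. This contradicts (2). ∎

**THEOREM 3.2.** (Strong Duality) *Suppose that the Kuhn-Tucker constraint qualification holds at a weak minimum $x_0$ of (PE). Then (DE) has a feasible point $(x_0,y,z,\lambda)$ with objective value $f(x_0)$. If (a) or (b) of Theorem 3.1 holds at each feasible point of (DE), this point is a weak maximum.*

PROOF: The multipliers of Lemma 2.1 give $\nabla\Phi(x_0)=0$ and $G_0(x_0)=\cdots=G_\nu(x_0)=0$. So the point is feasible and $F(x_0)=f(x_0)$. By Theorem 3.1 with $x=x_0$, no dual value exceeds $f(x_0)$ in every component. ∎

**Remark 3.3.** These two theorems contain Theorems 3.6 and 3.7 of [8]. Our (a) combines their (a) and (b). Our (b) covers their (c) and (d), whose restrictions on $I_0$ and $J_0$ imply $\nu\geqq1$. Specialising to (D) and (D1) gives Theorems 3.1, 3.2, 3.4 and 3.5 of [8]. The convexity implications are needed only for primal feasible $x$.

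## 4. CONVERSE DUALITY

In this section $F$, $G_\alpha$ and $\Phi$ are formed with the multipliers $(y_0,z_0,\lambda_0)$.

**THEOREM 4.1.** (Converse Duality) *Let $f,g,h$ be twice differentiable, and let $(x_0,y_0,z_0,\lambda_0)$ be a weak maximum of (DE) with $\lambda_0>0$. Assume that*

(i) *$H=\nabla^2\Phi(x_0)$ is positive or negative definite;*

(ii) *either $\nu=0$, or $\nabla F_1,\ldots,\nabla F_k,\nabla G_2,\ldots,\nabla G_\nu$ are linearly independent at $x_0$.*

*Then $x_0$ is feasible for (PE) and $F(x_0)=f(x_0)$. If (a) or (b) of Theorem 3.1 holds at this dual point, then $x_0$ is a weak minimum of (PE).*

PROOF: All gradients are taken at $x_0$. List $F_1,\ldots,F_k,G_1,\ldots,G_\nu$ as $\varphi_1,\ldots,\varphi_{k+\nu}$ and put $\mu=(\lambda_0,1,\ldots,1)$, so that $\Phi=\sum\mu_r\varphi_r$. Let $c$ be any one of the functions $g_i$, $\pm h_j$, $-G_0$. It suffices to show that $c(x_0)\leqq0$. Indeed, $x_0$ is then feasible with $G_0(x_0)=0$, and Theorem 3.1 gives the last assertion.

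Suppose instead that $\varepsilon=c(x_0)/(\nu+1)>0$, and let $0<s<1$. According to the choice of $c$, add $s$ to $y_{0i}$, add $\pm s$ to $z_{0j}$, or multiply the multipliers of block $0$ by $1-s$. The resulting pair $(y_s,z_s)$ has $y_s\geqq0$, and it turns $\varphi_r$ into $\varphi_r+s\theta_rc$. Here $\theta=(e,0)$ if block $0$ was changed, and $\theta$ is the $(k+\alpha)$th unit vector if block $\alpha\geqq1$ was changed. In both cases $\mu^t\theta=1$.

To share the gain equally, choose $b\in\mathbb R^n$ with

$$b^t\nabla\varphi_r=\varepsilon-\theta_rc(x_0)\qquad(r=1,\ldots,k+\nu).\tag{3}$$

If $\nu=0$, take $b=0$. Otherwise, by (ii), the only linear relations among the $\nabla\varphi_r$ are the multiples of $\sum\mu_r\nabla\varphi_r=0$. The right sides of (3) satisfy this relation, since $(\nu+1)\varepsilon=c(x_0)$. So (3) is solvable.

Let $V$ be the span of the $\nabla\varphi_r$. If $w\in V^\perp$ and $Hw\in V$, then $w^tHw=0$ and so $w=0$. Hence $\mathbb R^n=HV^\perp\oplus V$. Write $-Hb-\nabla c=Hw+\sum a_r\nabla\varphi_r$ with $w\in V^\perp$, and put $d=b+w$. Then

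$$Hd+\nabla c+\sum a_r\nabla\varphi_r=0,\qquad d^t\nabla\varphi_r+\theta_rc(x_0)\geqq\varepsilon\quad\text{for all }r,\tag{4}$$

where in fact equality holds.

Apply Lemma 2.2 with $\psi=c+\sum a_r\varphi_r$ and $\chi=(a^t\theta)c$. It gives a stationary point $u_s=x_0+sd+o(s)$ of

$$\Phi+s\psi+s^2\chi=\sum_r(\mu_r+sa_r)(\varphi_r+s\theta_rc).\tag{5}$$

By (4), for small $s>0$ and every $r$,

$$(\varphi_r+s\theta_rc)(u_s)\geqq\varphi_r(x_0)+s\varepsilon+o(s)>\varphi_r(x_0).\tag{6}$$

It remains to normalise the weights. For small $s$, the numbers

$$\rho_r=(\mu_r+sa_r)\Big/\sum_{i=1}^k(\mu_i+sa_i)$$

are nonnegative, because $\mu>0$. Take $\lambda=(\rho_1,\ldots,\rho_k)\in\Lambda$, keep block $0$ of $(y_s,z_s)$, and multiply each block $\alpha\geqq1$ by $\rho_{k+\alpha}$. The Lagrangian of these multipliers is a multiple of (5), so it is stationary at $u_s$. By (6) for $r>k$, they form with $u_s$ a feasible point of (DE). By (6) for $r\leqq k$, its objective value exceeds $F(x_0)$ in every component. This contradicts weak maximality. ∎

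**Remark 4.2.** *If $H$ is negative definite, the assumption $\lambda_0>0$ may be omitted.* It was used only to obtain $\rho\geqq0$, so it is enough to satisfy (4) with $a\geqq0$. The strictly concave quadratic

$$q\mapsto\tfrac12(q+\nabla c)^tH^{-1}(q+\nabla c)+b^tq$$

attains its maximum over the closed convex cone generated by the $\nabla\varphi_r$, say at $q=\sum a_r\nabla\varphi_r$ with $a\geqq0$. Put $d=-H^{-1}(q+\nabla c)$. The gradient of the quadratic at $q$ is $b-d$, so $(b-d)^t\nabla\varphi_r\leqq0$ for every $r$. Together with (3), this gives (4).

**Remark 4.3.** Each converse theorem of [8] assumes (i), and its hypotheses imply (ii). For (D), treated in Theorem 4.3 there, we have $\nu=0$. For (D1), treated in Theorem 4.1 there, (ii) is precisely the assumed independence of the $\nabla f_i$.

In Theorem 4.2 there, either $\nu=0$ or $\nabla f_1,\ldots,\nabla f_k,\nabla G_1,\ldots,\nabla G_\nu$ are independent. In the latter case, suppose that

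$$\sum_i\xi_i\nabla F_i+\sum_{\alpha\geqq2}\eta_\alpha\nabla G_\alpha=0.$$

Substitute $\nabla F_i=\nabla f_i+\nabla G_0$ and $\nabla G_0=-\nabla\lambda_0^tf-\sum_{\alpha\geqq1}\nabla G_\alpha$. The coefficient of $\nabla G_1$ gives $\sum\xi_i=0$. Thus $\nabla G_0$ drops out, and all the $\xi_i$ and $\eta_\alpha$ vanish.

All three theorems are therefore proved unless $H$ is positive definite and $\lambda_0$ has a zero component. In that case they can fail, even for convex quadratic objectives and affine constraints.

**Example 4.4.** For (D1), take

$$f(x)=\bigl(\tfrac12(x_1^2+x_2^2),\,-x_2\bigr),\qquad g(x)=(1-x_1,\,1-x_2).$$

Stationarity reads $\lambda_1u_1=y_1$ and $\lambda_1u_2=\lambda_2+y_2$. The second equation forces $\lambda_1>0$ and $u_2\geqq0$, so $f_2(u)\leqq0$ at every dual feasible point. The point with $x_0=y_0=\lambda_0=(1,0)$ is dual feasible and has $f_2(x_0)=0$, so it is a weak maximum. Here $H$ is the identity, and the objective gradients $(1,0)$ and $(0,-1)$ are independent. Every hypothesis of [8, Theorem 4.1] holds, yet $g_2(x_0)=1$, so $x_0$ is not even feasible.

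**Example 4.5.** For (D), take $n=1$, $f(x)=(\tfrac12x^2,-x)$ and $g(x)=1-x$. Stationarity reads $\lambda_1u=\lambda_2+y$, which forces $\lambda_1>0$ and $u\geqq y\geqq0$. The second dual objective therefore satisfies

$$-u+y(1-u)=(y-u)-yu\leqq0.$$

Equality holds at the dual feasible point $x_0=0$, $y_0=0$, $\lambda_0=(1,0)$, which is thus a weak maximum. Here $H=1$ but $g(x_0)=1$. This refutes [8, Theorem 4.3], and hence also [8, Theorem 4.2], which contains it.

The step of [8] that fails is the passage from $w\geqq0$ and $w^t\lambda_0=0$, its equation (29), to $w=0$. This is valid only when $\lambda_0>0$.

Strict converse duality needs nothing beyond (1) and (2).

**THEOREM 4.6.** (Strict Converse Duality) *Let $x_0$ be feasible for (PE) and $(u_0,y_0,z_0,\lambda_0)$ feasible for (DE), with $\lambda_0^tf(x_0)\leqq\lambda_0^tF(u_0)$. Assume that, at $u_0$, either*

(a) *$\lambda_0^tF$ is strictly pseudoconvex and $G_1,\ldots,G_\nu$ are quasiconvex; or*

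(b) *$\lambda_0^tF$ is quasiconvex, $\nu\geqq1$, and $G_1,\ldots,G_\nu$ are strictly pseudoconvex.*

*Then $x_0=u_0$.*

PROOF: By (1) and the assumed inequality, none of $\lambda_0^tF,G_1,\ldots,G_\nu$ is larger at $x_0$ than at $u_0$. If $x_0\ne u_0$, then with $x=x_0$ and $u=u_0$ every term of (2) is nonpositive and at least one is negative, which is impossible. ∎

This gives Theorems 4.4 and 4.5 and Corollary 4.6 of [8]. The condition $\nu\geqq1$ must be understood in Theorem 4.5(b) there, since otherwise identically zero $f$, $g$ and $h$ would be a counterexample.
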